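# The Minimax Regret of Strategyproof Linear Contextual Bandits with Private Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the contexts in a bandit problem are private, agents can misreport them to escape exploration. Strategyproof algorithms remove this incentive, and their worst-case regret is known to grow as $T^{2/3}$ up to logarithms. The dependence on the number of types $M$, the number of actions $K$ and the dimension $d$ has been open. We show that, for long enough horizons, the minimax regret is

$$\big(\min\{Kd,\ MK,\ Md\min\{d,\log 2K\}\}\big)^{1/3}\,T^{2/3}$$

up to a factor polylogarithmic in $Md$, with no logarithm of $T$. The formula is exact up to constants when $M\ge\max\{K,d\}$ and when $K\ge(Md)^2$. In particular, with $K$ unrestricted the minimax regret is $\Theta(M^{1/3}d^{2/3}T^{2/3})$. The upper bound is attained by Explore-Shortlist-Delegate (ESD), which posts one set of actions per round and does not know the type distribution. On instances with unique optimal actions, the same algorithm has $O(\log T)$ regret. A simplified version has regret $O((Kd)^{1/3}T^{2/3})$ on any infinite type space.

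## 1 Introduction

A platform that personalizes treatments or recommendations often learns who its users are only by asking them. Exploration benefits later users at the expense of the current one, so a user may claim to be someone on whom the platform is not experimenting. Hu & Duan (2025) introduced this problem for linear bandits. It differs from incentivized exploration, where agents may ignore a recommendation (Mansour et al., 2020), and from models in which the arms misreport (Kleine Buening et al., 2024). As in pay-per-click auctions (Babaioff et al., 2009; Devanur & Kakade, 2009), truthfulness can raise regret from $\sqrt T$ to $T^{2/3}$.

The closest work is Anonymous (2026), whose model we adopt. That paper proves a lower bound of $\Omega(\min\{M,d\}^{2/3}T^{2/3})$. Its algorithm, CGT-UCB, uses the type distribution and has regret $\widetilde O(M^{1/3}d^{2/3}T^{2/3})$, together with an $O(\log^2T)$ problem-dependent bound. It also bounds the leading term of the regret of explore-then-commit (ETC) by $\widetilde O((MKd)^{1/3}T^{2/3})$. It leaves open the gap in $M$ and $d$ and the case of infinitely many types.

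One obstacle is that agents evaluate actions with a public ridge estimate built from all the data. The system cannot freeze an accurate estimate and act on it, because the agents' estimate keeps moving. Adaptive data can inflate the squared error of least squares by a logarithmic factor (Lai & Wei, 1982) or by the dimension (Khamaru et al., 2021). Guarantees for greedy play typically require diverse contexts or an identifiability condition (Kannan et al., 2018; Bastani et al., 2021; Slivkins et al., 2025), and neither is available here. This leads to our question:

*How does the price of strategyproofness depend on the numbers of types, actions and dimensions?*

**Table 1:** Worst-case regret. An entry $C$ stands for $C^{1/3}T^{2/3}$, and $\ell=\min\{d,\log 2K\}$. The previous upper bounds carry additional powers of $\log T$. The previous lower bound is $\min\{M,d\}^2$, proved with $K\asymp\min\{M,d\}$.

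| Regime | Previous upper bound | Lower bound (Thm. 1) | ESD (Thm. 2) |
|---|---|---|---|
| $K$ unrestricted | $Md^2$ | $Md^2$ | $Md^2$ |
| $K\ge (Md)^2$ | $Md^2$ | $Md\ell$ | $Md\ell$ |
| $M\ge\max\{K,d\}$ | $Md\min\{K,d\}$ | $Kd$ | $Kd$ |
| $\max\{M,d\}\le K<(Md)^2$ | $Md^2$ | $Md$ | $Md\ell$ |
| $d\ge\max\{M,K\}$ | $MKd$ | $MK$ | $MK\log^4 2K$ |

We make three contributions.

- **Lower bounds in every regime.** Section 3 gives the lower bounds in Table 1. They hold with Gaussian noise and a known type distribution.
- **A matching algorithm.** Section 4 gives the upper bounds and extends them to infinite type spaces and to the Bayesian model. The main tool is a stability lemma: greedy play preserves the accuracy of a warm start, without any diversity assumption.
- **A sharper problem-dependent bound.** The same algorithm replaces the factor $Md^2\log^2T$ in the bound for CGT-UCB by $\min\{d,K\}(\ell+\log T)$.

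## 2 Problem Formulation

There are $M$ types in a set $\mathcal M$ and $K$ actions in a set $\mathcal K$. The features $\phi(m,a)\in\mathbb R^d$ are known and have norm at most one. We take $M,K,d,T\ge2$.

In round $t$, an agent arrives with private type $I_t\sim\beta$, drawn independently of the past. She makes a report $I_t'$, receives an action $A_t\sim q^t_{I_t'}$, and obtains the reward $r_t=\langle\phi(I_t,A_t),\theta^*\rangle+\eta_t$. The lotteries $(q^t_m)_{m\in\mathcal M}$ are functions of the history. We write $x_t=\phi(I'_t,A_t)$.

In the **frequentist** model, $\|\theta^*\|\le L/2$ and $\eta_t$ is $\sigma$-sub-Gaussian given everything that precedes it. The public estimate is

$$\hat\theta_t=V_t^{-1}\sum_{s<t}x_sr_s,\qquad V_t=\lambda I+\sum_{s<t}x_sx_s^\top .$$

In the **Bayesian** model, $\theta^*\sim\mathcal N(\mu_0,\Sigma_0^{-1})$, the noise is i.i.d. $\mathcal N(0,\sigma^2)$, and $\hat\theta_t$ is the posterior mean. Results are frequentist unless stated otherwise.

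**Definition 1 (Strategyproofness).** A policy is strategyproof if, after every history and for all $m,m'\in\mathcal M$,

$$\sum_a\big(q^t_m(a)-q^t_{m'}(a)\big)\langle\phi(m,a),\hat\theta_t\rangle\ge0 .$$

Under such a policy, agents report truthfully.

**Definition 2 (Regret).** Let $\Delta_{m,a}=\max_{a'}\langle\phi(m,a')-\phi(m,a),\theta^*\rangle$. The regret on an instance is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t,A_t}$, and $\mathrm{BR}_T$ is its average over the prior. The minimax regret $R_T^*(M,K,d)$ is the infimum, over strategyproof policies, of the supremum of $R_T$ over instances of these sizes.

Let $\Delta_{\min}$ be the smallest positive gap and let $\beta_{\min}=\min_m\beta_m$. We regard $\sigma,\lambda,L>0$ as fixed. The symbols $\lesssim,\asymp$ and the constants $c,C$ depend on nothing else. We set $\Lambda=1+1/\lambda$, $\ell=\min\{d,\log 2K\}$, and

$$\Gamma^+=\min\{Kd,\ MK\log^4 2K,\ Md\ell\},\qquad
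\Gamma^-=\begin{cases}Md\ell,&K\ge(Md)^2,\\ \min\{Kd,MK,Md\},&K<(Md)^2.\end{cases}$$

## 3 Regret Lower Bound for Strategyproof Algorithms

**Theorem 1.** *If $T\ge\Gamma^-d^{3/2}$, then*

$$R^*_T(M,K,d)\gtrsim(\Gamma^-)^{1/3}T^{2/3}.$$

*This holds even if $\beta$ is known and the noise is i.i.d. Gaussian.*

We start from the idea of Anonymous (2026): pair a common type, for whom exploration is expensive, with hard types who need it. In that construction each hard type has one informative action, so at most $M$ directions are unknown. To use all $d$ dimensions, a hard type must have many informative actions.

This gives the system two new options. It can *subsidize* a disliked action by bundling it with an overestimated one. It can also *threaten* a hard type by placing a badly underestimated action in the other lotteries, with small probability. A threat is cheap, and it persists as long as that action's estimate is not corrected.

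We limit threats with *echo features*. Whenever the common type receives an informative action, she produces a weak observation of it. The observation is too weak to make learning cheaper, but strong enough that a threat wears out with use. Subsidies and threats are then both bounded by the cumulative prediction error of ridge regression. Appendix A contains the proof.

Taking $d=2$ and $M=K=\lfloor T/6\rfloor$ gives regret $\Omega(T)$. Hence no sublinear guarantee is possible when both types and actions are unrestricted, even in the plane.

## 4 Explore-Shortlist-Delegate

To **post** a set $S\subseteq\mathcal K$ is to give each reported type $m$ the action in $S$ that maximizes $\langle\phi(m,a),\hat\theta_t\rangle$, with ties broken by index. ESD posts one set per round and stops after round $T$.

---

**Algorithm 1** Explore-Shortlist-Delegate (ESD)

**Parameters:** $T_0=\lceil(\Gamma^+)^{1/3}T^{2/3}\rceil$ and $\alpha=4\sigma\sqrt{\min\{d,\log 2MK\}+3\log T}+\sqrt\lambda L$.

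**Phase 1: Explore.** For $t=1,\dots,2T_0$, let $w_t=\max_{m,a}\|\phi(m,a)\|_{V_t^{-1}}$.

1. *Exit test.* Suppose that every type has an action whose estimated reward exceeds that of all her other actions by more than $4\alpha w_t$. Then post $\mathcal K$ in this and all remaining rounds.
2. Otherwise, if $t$ is odd, draw $J_t$ uniformly from $\mathcal M$. Post $\{a\}$ for an $a$ maximizing $\|\phi(J_t,a)\|_{V_t^{-1}}$.
3. Otherwise, if $t$ is even, choose a pair $(J_t,a)$ attaining $w_t$ and post $\{a\}$.

**Phase 2: Shortlist.**

4. If $\Gamma^+=Md\ell$, which implies $M\le K$, let $S$ be a set of $M$ actions containing an estimated-optimal action of every type. Otherwise let $S=\mathcal K$.
5. Let $h=\lfloor T_0/|S|\rfloor$. For each $a\in S$ in turn, post $\{a\}$ for $h$ rounds.

**Phase 3: Delegate.** Post $S$ in all remaining rounds.

---

Phase 1 uses the maximum-variance rule of sequential design (Wynn, 1970), which Zanette et al. (2021) apply to contextual bandits. We apply it to a guessed type $J_t$, so that the action does not depend on the report. Anonymous (2026) uses a similar pooling over types to show that its linear program is feasible. Phase 2 samples the actions that will remain available. In Phase 3, agents choose among them while the public estimate continues to update.

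**Lemma 1.** *ESD is strategyproof.*

*Proof.* The posted set does not depend on the current report, and a truthful agent receives her preferred member of it. This holds for each value of $J_t$, and hence on average. ∎

**Theorem 2.** *On every instance and for every $T$, ESD satisfies*

$$R_T\lesssim(\Gamma^+)^{1/3}T^{2/3}.$$

*On an arbitrary measurable type space, ESD with Phase 1 omitted, $S=\mathcal K$ and $\Gamma^+=Kd$ satisfies $R_T\lesssim(Kd)^{1/3}T^{2/3}$.*

The proof is in Appendices B.1–B.3. Its main observation is that greedy play protects its own past choices. Under the current estimate, the current greedy policy is at least as good as the average of the earlier ones. That average has been sampled heavily, so even an adaptively biased estimate evaluates it accurately. Performance can therefore decay only by a summable amount over successive doublings of time.

Since $\Gamma^+\le\min\{Md^2,Kd\}$, Theorem 2 improves the bounds for both CGT-UCB and ETC. For example, when $M=K=d$ it replaces $\widetilde O(dT^{2/3})$ by $O(d^{2/3}T^{2/3})$. Up to logarithms, the $Kd$ term is also what the standard analysis of $\varepsilon$-greedy with online regression gives (Foster & Rakhlin, 2023). For that term, our contributions are the removal of the logarithms and the matching lower bound.

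**Corollary 1.** *For $T\ge\Gamma^-d^{3/2}$, the bounds in Theorems 1 and 2 differ by a factor $O(\log^{4/3}(Md))$. Moreover,*

$$R_T^*\asymp(Kd)^{1/3}T^{2/3}\ \text{ if }M\ge\max\{K,d\},\qquad R_T^*\asymp(Md\ell)^{1/3}T^{2/3}\ \text{ if }K\ge(Md)^2 .$$

*For $T\ge Md^{7/2}$, we have $\sup_KR_T^*(M,K,d)\asymp M^{1/3}d^{2/3}T^{2/3}$.*

*Proof.* In the two displayed regimes, $\Gamma^+=\Gamma^-$. If $K<(Md)^2$, then $\ell\le\log2K\le3\log(Md)$, so $\Gamma^+\lesssim\Gamma^-\log^4(Md)$. Finally, $\ell\le d$, with equality for large $K$. ∎

The exit test lets the same algorithm adapt to easy instances.

**Theorem 3.** *If every type has a unique optimal action, ESD satisfies*

$$R_T\lesssim\frac{\min\{d,K\}\,(\ell+\log T)}{\beta_{\min}\Delta_{\min}^2}.$$

The corresponding bound for CGT-UCB is $O(Md^2\log^2T/(\beta_{\min}\Delta_{\min}^2))$. Theorem 3 shows that the extra factor $M$ is not needed to combine worst-case and problem-dependent guarantees. Its proof is in Appendix B.4. The worst-case bound also carries over to the Bayesian model, as shown in Appendix B.5.

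**Theorem 4.** *In the Bayesian model, let $\bar\Delta=\mathbb E\max_{m,a}\Delta_{m,a}>0$ and $T\ge\bar\Delta\Gamma^+$. Run ESD without the exit test, with $\lambda=\sigma^2\lambda_{\min}(\Sigma_0)$ and $T_0=\lceil(\Gamma^+)^{1/3}(T/\bar\Delta)^{2/3}\rceil$, and post $\mathcal K$ in Phase 3. This policy is strategyproof and satisfies*

$$\mathrm{BR}_T\le C(\bar\Delta\,\Gamma^+)^{1/3}T^{2/3},$$

*where $C$ depends only on $\sigma$ and $\lambda_{\min}(\Sigma_0)$.*

## 5 Conclusion

For large $T$, the minimax regret under strategyproofness is of order exactly $T^{2/3}$. When $K$ is polynomial in $Md$, its coefficient is the cube root of the product of the two smallest of $M$, $K$ and $d$, up to logarithms of $Md$. With unrestricted actions, the coefficient is $M^{1/3}d^{2/3}$.

A polylogarithmic gap remains in the last two rows of Table 1. The lower bound does not cover $T<\Gamma^-d^{3/2}$, where the constraint on $\|\theta^*\|$ may change the rate, and its constants are far from optimized. We do not claim that Theorems 3 and 4 are tight.

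## A Missing Details for Section 3

We prove Theorem 1 with two constructions. The information inequalities and Lemmas 5–8 are stated in Appendix C.

### A.1 The common framework

Let $H=M-1$. Type $0$ has probability $1/2$, and each *hard* type $m\in\{1,\dots,H\}$ has probability $1/(2H)$. The actions are $0,\dots,K-1$, and the noise is $\mathcal N(0,\sigma^2)$.

Set $\phi(0,0)=\mathbf e_0$ and $\langle\mathbf e_0,\theta^*\rangle=L/4$. Every other feature will be orthogonal to $\mathbf e_0$ and have mean reward at most $\varepsilon$, where $\varepsilon\le c_0:=\min\{1,L/8\}$. Thus type $0$ loses at least $L/8$ whenever she does not receive action $0$, and

$$R_T\ge\frac L{16}\,\mathbb E\sum_t\big(1-q_0^t(0)\big).\tag{1}$$

Each hard type $m$ has a set $\mathcal A_m\subseteq\{1,\dots,K-1\}$ of *risky* actions, and her other features are zero. Strategyproofness gives

$$\sum_{a\in\mathcal A_m}\big(q^t_m(a)-q^t_0(a)\big)\langle\phi(m,a),\hat\theta_t\rangle\ge0.\tag{2}$$

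When the sets $\mathcal A_m$ are disjoint, *adding echoes* means setting $\phi(0,a)=\phi(m,a)/\sqrt H$ for $a\in\mathcal A_m$. All unspecified features and coordinates are zero.

Fix a strategyproof policy. In each construction we place a prior on $\theta^*$. We write $\bar{\mathbb E}$ for expectation including the prior and $\bar R$ for the average regret.

### A.2 The bound with $\min\{Kd,MK,Md\}$

**The instance.** Define

$$N=\min\{H,K-1\},\quad g=\min\{H,d-1\},\quad k=\max\Big\{1,\Big\lfloor\frac{\min\{K-1,d-1\}}H\Big\rfloor\Big\},\quad D=Ngk .$$

If $H\le\min\{K-1,d-1\}$, then $D=H^2k$. Otherwise $D$ is the product of the two smallest of $M-1$, $K-1$ and $d-1$. In both cases

$$\tfrac18\min\{Kd,MK,Md\}\le D\le\min\{Kd,MK,Md\}.$$

Split the hard types as evenly as possible into $g$ groups, each of probability at least $1/(4g)$. Give each group $k$ coordinates of its own, which is possible since $gk\le d-1$. Each hard type has $k$ risky actions, whose features are the $k$ basis vectors of her group.

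- If $k\ge2$, each group is a single type and $Hk\le K-1$. Choose disjoint risky sets and add echoes.
- If $k=1$, spread the hard types as evenly as possible over $N$ risky actions. Add no echoes.

In either case, each action is risky for types of total probability at most $1/N$.

Let $\varepsilon=c_0(D/T)^{1/3}\le c_0/\sqrt d$. The groups have independent states $\omega_i$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,k\}$. Coordinate $j$ of group $i$ equals $\varepsilon$ if $\omega_i=j$, and $-\varepsilon$ otherwise. Then $\|\theta^*\|\le L/2$.

Let $W_{ij}$ be the sum over all rounds of the square of this coordinate of $x_t$. Put

$$W_i=\sum_jW_{ij},\qquad \Pi_i=\sum_t\sum_{m\text{ in group }i}\beta_m\,q_0^t(\mathcal A_m).$$

By (1), $\sum_i\bar{\mathbb E}\Pi_i\le16\bar R/(LN)$.

**Step 1: information must be paid for.** We claim that, for every parameter with $\omega_i=0$,

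$$\mathbb EW_i\le4\,\mathbb E\Pi_i+Ck/\varepsilon^2.\tag{3}$$

Fix a round and a type $m$ in group $i$. For $a\in\mathcal A_m$, write her estimated reward as $-\varepsilon+\delta_a$ and let $\zeta_a=(|\delta_a|-\varepsilon/2)_+$. The estimated reward lies in $[-3\varepsilon/2-\zeta_a,\ -\varepsilon/2+\zeta_a]$.

If $k\ge2$, inequality (2) therefore gives

$$(q_m^t+q_0^t)(\mathcal A_m)\le4q^t_0(\mathcal A_m)+\frac2\varepsilon\sum_{a\in\mathcal A_m}\big(q^t_m(a)+q^t_0(a)\big)\zeta_a .$$

Because of the echoes, $\beta_m(q^t_m(a)+q^t_0(a))$ is exactly the conditional mean increment of the corresponding $W_{ij}$.

If $k=1$, either the estimated reward is negative and (2) gives $q_m^t(a)\le q_0^t(a)$, or $\zeta_a\ge\varepsilon/2$. Hence

$$q_m^t(a)\le q^t_0(a)+\frac2\varepsilon q_m^t(a)\zeta_a .$$

Here the conditional mean increment of $W_i$ is the sum of $\beta_mq_m^t(\mathcal A_m)$ over the group.

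In either case, multiply by $\beta_m$ and sum over the group and over rounds. Since $V_t$ is diagonal, Lemma 8 applies to each of the $k$ coordinates. It bounds the expected total of the $\zeta$ terms by $(2/\varepsilon)\cdot Ck/\varepsilon$, which proves (3).

**Step 2: testing.** Fix the states of the other groups, and let $\mathbb P_j$ be the law of the interaction when $\omega_i=j$. After the interaction, draw a uniform round $t$, a uniform type $m$ in group $i$, and a fresh action from $q_m^t$. Let $B$ be the event that this action is risky for $m$.

The regret of group $i$ is at least $\frac{\varepsilon T}{4g}\mathbb P_0(B)$ in state $0$, and at least $\frac{\varepsilon T}{4g}\mathbb P_j(B^c)$ in state $j\ge1$. Also $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=2\varepsilon^2\mathbb E_0W_{ij}/\sigma^2$. By the Bretagnolle–Huber and Jensen inequalities, the regret of group $i$, averaged over $\omega_i$, is at least

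$$\frac{\varepsilon T}{16g}\exp\Big(-\frac{2\varepsilon^2}{\sigma^2k}\,\mathbb E_0W_i\Big).$$

Insert (3), average over the other states, and sum over $i$. Jensen's inequality and $\bar{\mathbb E}[\Pi_i\mid\omega_i=0]\le2\bar{\mathbb E}\Pi_i$ give

$$\bar R\ge\frac{\varepsilon T}{16}\exp\Big(-C-\frac{C\varepsilon^2\bar R}{D}\Big).$$

So either $\bar R\ge D/\varepsilon^2$ or $\bar R\gtrsim\varepsilon T$. Both quantities have order $D^{1/3}T^{2/3}$.

### A.3 The bound with $Md\ell$

Let $K\ge(Md)^2$. If $\ell$ is bounded by a constant, Appendix A.2 already gives the result. We may therefore assume $d\ge\ell\ge\ell_0$, for a sufficiently large constant $\ell_0$.

**Parameters.** Let $p$ be the smallest prime in $[2^{64},d/4]$ for which $b=\lfloor d/(4p)\rfloor$ satisfies $p^{2b}\le K/M$. Such a prime exists: Bertrand's postulate gives one in $(d/8,d/4]$, and for it $b=1$. We claim that

$$2pb+2\le d,\qquad pb\ge d/8,\qquad b\log p\asymp\ell.\tag{4}$$

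Only $b\log p\gtrsim\ell$ needs proof. If $p$ is the first prime above $2^{64}$, then $b\gtrsim d\ge\ell$. Otherwise the preceding prime $p'>p/2$ fails the condition. Since $K/M\ge\sqrt K$, this gives

$$\tfrac12\log K<2\lfloor d/(4p')\rfloor\log p'\le(d/p)\log p\le8b\log p .$$

Now set

$$\varepsilon=c_0\Big(\frac{Md\ell}T\Big)^{1/3},\qquad n=\frac{\sigma^2b^2p\log p}{256\,\varepsilon^2}\asymp\frac{d\ell}{\varepsilon^2}.$$

By (4), $n/p\gtrsim\ell$. The assumption on $T$ gives $n\lesssim T/\sqrt d$. Hence $p\le n\le T/8$ when $\ell_0$ is large.

**The instance.** Let $\mathcal Z\subset\mathbb C^p\cong\mathbb R^{2p}$ consist of the $p^2$ unit vectors

$$p^{-1/2}\big(e^{2\pi\mathrm i(a_1y^2+a_2y)/p}\big)_{y\in\mathbb F_p},\qquad a_1,a_2\in\mathbb F_p$$

(Alltop, 1980). A nontrivial linear character sum vanishes, and a quadratic Gauss sum has modulus $\sqrt p$. So distinct $z,z'\in\mathcal Z$ satisfy $|\langle z,z'\rangle|\le p^{-1/2}$.

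Let $\mathcal X=\{b^{-1/2}(z_1,\dots,z_b):z_i\in\mathcal Z\}$, so that $|\mathcal X|\le K/M\le(K-1)/H$. Give the hard types disjoint risky sets, each indexed by $\mathcal X$. The action indexed by $x$ has feature

$$\psi(x)=\frac{4\varepsilon}L\,(0,1,x).$$

Add echoes, and let $\theta^*=\frac L4(1,-\frac34,u)$ with $u$ uniform on $\mathcal X$. The norm constraints hold, and $\langle\psi(x),\theta^*\rangle=\varepsilon(\langle x,u\rangle-\frac34)$. The optimal reward of a hard type is $\varepsilon/4$.

Define a weight $c_t$ for each round. It is $1$ if a hard type receives one of her risky actions, $1/H$ if type $0$ receives an echo, and $0$ otherwise. When $c_t>0$, let $X_t\in\mathcal X$ index the action, so that $x_t=\sqrt{c_t}\,\psi(X_t)$.

Let $\tau$ be the first round at which the cumulative weight reaches $n$, or $T$ if there is none. Put $W=\sum_{t\le\tau}c_t\le2n$, and let $W^0$ be the part of $W$ due to type $0$.

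**Step 1: the system does not find $u$ by round $\tau$.** We show that

$$\bar{\mathbb E}\sum_{t\le\tau}c_t|\langle X_t,u\rangle|\le n/8.\tag{5}$$

Fix a block $i$ and all other blocks of $u$. Let $\mathbb P_z$ be the law of the interaction when block $i$ of $\sqrt b\,u$ is $z\in\mathcal Z$, and $\mathbb P_0$ its law when that block is zero. Let $Z_t\in\mathcal Z$ be block $i$ of $\sqrt b\,X_t$, and define

$$B_z=\Big\{\sum_{t\le\tau}c_t\mathbf 1\{Z_t=z\}\ge n/p\Big\}.$$

At most $2p$ of these events can occur together, so $p^{-2}\sum_z\mathbb P_0(B_z)\le2/p$.

For each $z$, stop the interaction at $\tau$ or as soon as $B_z$ occurs, whichever comes first. The stopped history determines $B_z$. Its divergence from $\mathbb P_z$ to $\mathbb P_0$ is

$$\frac{\varepsilon^2}{2\sigma^2b^2}\,\mathbb E_z\sum_{t\text{ up to the stop}}c_t\langle Z_t,z\rangle^2\le\frac{\varepsilon^2}{2\sigma^2b^2}\Big(\frac np+1+\frac{2n}p\Big)\le\frac{\log p}{128}.$$

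Fano's inequality and $p\ge2^{64}$ give

$$p^{-2}\sum_z\mathbb P_z(B_z)\le\frac{(\log p)/128+\log2}{\log(p/2)}\le\frac1{32}.$$

On every path, $\sum_{t\le\tau}c_t|\langle Z_t,z\rangle|\le2n\mathbf 1_{B_z}+n/p+2n/\sqrt p$. The expectation under $\mathbb P_z$, averaged over $z$, is thus at most $n/8$. Averaging over the blocks proves (5).

**Step 2: public prediction errors are small.** Let $\xi_t=\langle\psi(X_t),\hat\theta_t-\theta^*\rangle$. The coordinate $\mathbf e_0$ decouples from the others in $V_t$. Up to round $\tau$, the other coordinates of $\hat\theta_t$ therefore agree with the ridge estimate for the features $\sqrt{c_t}\,\psi(X_t)\mathbf 1\{t\le\tau\}$. Applying Lemmas 5 and 6 to this sequence, with $\theta'=\theta^*$, gives

$$\bar{\mathbb E}\sum_{t\le\tau}c_t\xi_t^2\lesssim1+d\log(1+Cn\varepsilon^2/d)\lesssim d\log(2+\ell).$$

By Cauchy–Schwarz, for large $\ell_0$,

$$\bar{\mathbb E}\sum_{t\le\tau}c_t|\xi_t|\le C\varepsilon n\sqrt{\log(2+\ell)/\ell}\le\varepsilon n/8.\tag{6}$$

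**Step 3: incentives.** Multiply (2) by $1/(2H)$, and sum over $m$ and over $t\le\tau$. The event $\{t\le\tau\}$ is determined before round $t$, so

$$\bar{\mathbb E}\sum_{t\le\tau}\big(1-2\cdot\mathbf 1\{I_t=0\}\big)\,c_t\Big(-\tfrac34\varepsilon+\varepsilon\langle X_t,u\rangle+\xi_t\Big)\ge0 .$$

With (5) and (6), this yields $\bar{\mathbb E}W\le n/3+2\bar{\mathbb E}W^0$.

If $W\ge n$ has probability at least $1/2$, then $\bar{\mathbb E}W^0\ge n/12$. In that case $\bar R\ge\frac L8H\,\bar{\mathbb E}W^0\gtrsim Mn$.

Otherwise, with probability at least $1/2$, the hard types receive fewer than $n\le T/8$ risky actions over the whole horizon. By Chebyshev's inequality, at least $T/4$ hard agents arrive with probability at least $3/4$. So with probability at least $1/4$, at least $T/8$ rounds each cost $\varepsilon/4$, and $\bar R\gtrsim\varepsilon T$.

Both $Mn$ and $\varepsilon T$ have order $(Md\ell)^{1/3}T^{2/3}$. This completes the proof of Theorem 1. ∎

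## B Missing Details for Section 4

Write $\delta_t=\hat\theta_t-\theta^*$, and let $I\sim\beta$ be an independent type. Let $\mathcal G$ be generated by all arriving types and all of the algorithm's random draws. Call a Phase 1 round *matched* if $I_t=J_t$.

Appendices B.1 and B.2 concern ESD **without the exit test**. Its Phase 1 features do not depend on rewards, so they are $\mathcal G$-measurable. We assume $\Gamma^+\le T_0<T/3$. Then $|S|\le T_0$ and $h\ge T_0/(2|S|)$. Let $t_*$ be the first round of Phase 3.

### B.1 Accuracy of the warm start

**Lemma 2.** *The following bounds hold.*

- *(a) $\mathbb E\max_{a\in\mathcal K}\|\phi(I,a)\|^2_{V_{2T_0+1}^{-1}}\lesssim Md/T_0$.*
- *(b) $\mathbb E\sum_{a\in S}\|\phi(I,a)\|^2_{V_{t_*}^{-1}}\le\Lambda d/h$.*
- *(c) If $S=\mathcal K$, then $\mathbb E\max_a\|\phi(I,a)\|^2_{V_{t_*}^{-1}}\lesssim M\log(2K)/h$.*
- *(d) $\mathbb E\|\delta_{t_*}\|^2_{V_{t_*}}\lesssim d$.*

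*Proof.* (a) Let $v_i=\mathbb E\max_a\|\phi(I,a)\|^2_{V_{2i-1}^{-1}}$, which is nonincreasing in $i$. An odd round is matched with probability $1/M$, independently of the arriving type and the past.

For $2n\le T_0$, apply Lemma 5 with $t=2n-1$ to the matched rounds $2i-1$ with $n<i\le2n$. Taking expectations and using Jensen's inequality gives

$$nv_{2n}/M\le\Lambda d\log\big(1+nv_n/(Md)\big).$$

Thus $y_n=nv_n/(Md)$ satisfies $y_{2n}\le2\Lambda\log(1+y_n)\le2\Lambda\sqrt{y_n}$. Since $y_1\le1/\lambda$, induction gives $y_n\le4\Lambda^2$ for every power of two $n\le T_0$. The largest such $n$ proves (a).

(b) We use the usual leave-one-out argument for leverage scores. Condition on Phase 1, fix $a\in S$, and write $V=V_{t_*}$ and $x=\phi(I,a)$. The Sherman–Morrison formula gives $\|x\|^2_{V^{-1}}\le\Lambda\|x\|^2_{(V+xx^\top)^{-1}}$.

If $t$ is one of the $h$ Phase 2 rounds assigned to $a$, then $x$ and $x_t$ are exchangeable. Hence

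$$\mathbb E\|x\|^2_{V^{-1}}\le\Lambda\,\mathbb E\|x_t\|^2_{(V+xx^\top)^{-1}}\le\Lambda\,\mathbb E\|x_t\|^2_{V^{-1}}.$$

Sum over Phase 2 and use $\sum_t\|x_t\|^2_{V^{-1}}\le d$.

(c) If $(m,a)$ has been observed $n$ times, its squared $V^{-1}$-norm is at most $\min\{1/\lambda,1/n\}$. Its Phase 2 count is $\mathrm{Bin}(h,\beta_m)$. A Chernoff bound and a union bound give

$$\beta_m\,\mathbb E\max_a\|\phi(m,a)\|^2_{V^{-1}}\le\frac2h+\frac{\beta_m}\lambda\min\{1,Ke^{-h\beta_m/8}\}\lesssim\frac{\log2K}h .$$

Sum over $m$.

(d) We have $V\delta_{t_*}=Y_1+Y_2-\lambda\theta^*$, where $Y_i$ is the sum of $x_t\eta_t$ over Phase $i$. Conditioning on $\mathcal G$ fixes the Phase 1 features, so

$$\mathbb E\|Y_1\|^2_{V^{-1}}\le\mathbb E\|Y_1\|^2_{V_{2T_0+1}^{-1}}\le\sigma^2d .$$

Conditioning also on the Phase 1 history fixes $V$ and the Phase 2 features, so $\mathbb E\|Y_2\|^2_{V^{-1}}\le\sigma^2d$. Finally, $\|\lambda\theta^*\|^2_{V^{-1}}\le\lambda L^2$. ∎

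### B.2 Stability of greedy play

**Lemma 3.** *Let $R_S$ be the expected Phase 3 regret against each type's best action in $S$. Suppose that $\varepsilon>0$ satisfies*

$$\varepsilon^2\ge\mathbb E\max_{a\in S}\Big(\langle\phi(I,a),\delta_{t_*}\rangle^2+\|\phi(I,a)\|^2_{V_{t_*}^{-1}}\Big).$$

*Then*

$$R_S\lesssim T\sum_{j\ge0}\min\big\{\varepsilon,\ 2^{-j/4}\sqrt{d/h}\big\}\lesssim T\sqrt{d/h}.$$

*Proof.* Renumber the rounds so that $t_*$ becomes round $0$. Let $a_S(m)$ be a best action in $S$ for type $m$ under $\theta^*$. Define

$$g^*=\sum_m\beta_m\phi(m,a_S(m)),\qquad g_n=\mathbb E[x_n\mid\text{history before round }n],\qquad G_n=hg^*+\sum_{0\le s<n}g_s .$$

The vector $\bar G_n=G_n/(h+n)$ is the mean feature of a mixture of policies with values in $S$. Put

$$\rho_n=\mathbb E\langle g^*-\bar G_n,\theta^*\rangle,\qquad e_n=\langle x_n,\delta_n\rangle .$$

Then $\rho_0=0$, and the regret against $S$ over the first $n$ rounds of Phase 3 is $(h+n)\rho_n\le T\rho_n$.

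**A recursion.** Each agent receives her best action in $S$ under $\hat\theta_n$, so $\langle g_n-\bar G_n,\hat\theta_n\rangle\ge0$. Consequently,

$$\langle g^*-g_n,\theta^*\rangle\le\langle g^*-\bar G_n,\theta^*\rangle-\langle\bar G_n,\delta_n\rangle+\langle g_n,\delta_n\rangle .$$

The left side has expectation $(h+n+1)\rho_{n+1}-(h+n)\rho_n$, and the last term has expectation $\mathbb Ee_n$. Therefore

$$\rho_{n+1}\le\rho_n+\frac{\mathbb E|\langle\bar G_n,\delta_n\rangle|+\mathbb E|e_n|}{h+n+1}.\tag{7}$$

**The average policy is well sampled.** Let $\mathcal T$ contain the first $n$ rounds of Phase 3 and the Phase 2 rounds with $A_t=a_S(I_t)$. Then $\mathbb E|\mathcal T|=h+n$.

Let $X=\sum_{t\in\mathcal T}x_t$. By Cauchy–Schwarz, $\langle X,v\rangle^2\le|\mathcal T|\,v^\top V_nv$ for every $v$, so $\|X\|^2_{V_n^{-1}}\le|\mathcal T|$.

The conditional means of the terms $x_t\mathbf 1\{t\in\mathcal T\}$ sum to $G_n$. Thus $X-G_n$ is a sum of martingale differences, and $\mathbb E\|X-G_n\|^2\le h+n$. Since $V_n\succeq\lambda I$, we obtain

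$$\mathbb E\|\bar G_n\|^2_{V_n^{-1}}\le\frac{2\Lambda}{h+n}.\tag{8}$$

**Two error bounds.** Suppose $h+n\le2^{j+1}h$. Apply Lemma 6 with $\theta'=\theta^*$. Bound its right side by Lemma 2(d), Lemma 5, Jensen's inequality and Lemma 2(b). This gives

$$\mathbb E\|\delta_n\|^2_{V_n}+\mathbb E\sum_{0\le s<n}e_s^2\lesssim d+d\log(1+\Lambda n/h)\lesssim(j+1)d.\tag{9}$$

Next apply Lemma 6 with $\theta'=\hat\theta_0$. The Phase 3 types are independent of $(S,\delta_0,V_0)$, and $V_s\succeq V_0$. Hence

$$\mathbb E\|\hat\theta_n-\hat\theta_0\|^2_{V_n}+\mathbb E\sum_{0\le s<n}e_s^2\lesssim n\varepsilon^2.\tag{10}$$

**Summation.** Let block $j$ consist of the rounds $n$ with $2^jh\le h+n<2^{j+1}h$, and put

$$\gamma_j=\min\Big\{\varepsilon,\ \sqrt{(j+1)d/(2^jh)}\Big\}.$$

For $n$ in block $j$, Cauchy–Schwarz with (8) and (9) gives $\mathbb E|\langle\bar G_n,\delta_n\rangle|\lesssim\sqrt{(j+1)d/(2^jh)}$.

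In the same way, (8) and (10) give $\mathbb E|\langle\bar G_n,\hat\theta_n-\hat\theta_0\rangle|\lesssim\varepsilon$. Moreover,

$$|\langle\bar G_n,\delta_0\rangle|\le\sum_m\beta_m\max_{a\in S}|\langle\phi(m,a),\delta_0\rangle|,$$

whose expectation is at most $\varepsilon$. Together these show that $\mathbb E|\langle\bar G_n,\delta_n\rangle|\lesssim\gamma_j$.

Block $j$ has at most $2^jh$ rounds. By Cauchy–Schwarz, (9) and (10), the sum of $\mathbb E|e_n|$ over the block is $O(2^jh\gamma_j)$. The denominators in (7) are at least $2^jh$ on the block, so it increases $\rho$ by $O(\gamma_j)$. Summing over $j$ and using $\sqrt{(j+1)2^{-j}}\lesssim2^{-j/4}$ proves the lemma. ∎

### B.3 Proof of Theorem 2

We first show that the exit test is safe.

**Lemma 4.** *For ESD with the exit test, both of the following hold with probability at least $1-1/T$.*

- *Whenever the test is evaluated, $|\langle\phi(m,a),\delta_t\rangle|\le\alpha w_t$ for all $m,a$.*
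- *If the test passes, no further regret is incurred.*

*Proof.* Fix an optimal action $a^*(m)$ for each type. For $1\le\tau\le t\le T$, consider the following reference design of length $t-1$. In rounds $s<\tau$ it uses the features that the Phase 1 rules would generate without the test. In rounds $\tau\le s<t$ it uses $\phi(I_s,a^*(I_s))$.

Each of these at most $T^2$ designs is $\mathcal G$-measurable. Apply Lemma 7 to each, with the actual noise sequence, the set of all $MK$ features, and $z=3\log T$. All the conclusions hold together with probability at least $1-1/T$. The designs with $\tau=t$ give the first claim.

Suppose that the test passes in round $\tau$. For every type, the estimated-best action then has a true margin above $2\alpha w_\tau$, so it is $a^*(m)$.

Assume inductively that optimal actions were played in rounds $\tau,\dots,t-1$. The actual design then equals the reference design for $(\tau,t)$. All errors at round $t$ are therefore at most $\alpha w_t\le\alpha w_\tau$, and posting $\mathcal K$ again gives every type her optimal action. ∎

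*Proof of Theorem 2.* It suffices to show $R_T\lesssim T_0$. Every gap is at most $L$, so this is immediate if $T_0\ge T/3$. Otherwise $\Gamma^+<T$, and hence $T_0\ge\Gamma^+$.

By Lemma 4, runs in which the test passes contribute at most $2LT_0+L$. On all other runs, ESD coincides with its version without the test. Gaps are nonnegative, so it is enough to bound the regret of that version.

Its first two phases cost at most $3LT_0$. We show that Phase 3 costs $O(T\sqrt{\Gamma^+/T_0})$, which is $O(T_0)$.

**Case 1: $\Gamma^+=Md\ell$.** Here $h\asymp T_0/M$, so Lemma 3 gives $R_S\lesssim T\sqrt{Md/T_0}$. The shortlist contains each type's estimated-optimal action at round $2T_0+1$. By Lemmas 7 and 2(a), restricting to $S$ costs at most

$$2\,\mathbb E\max_a|\langle\phi(I,a),\delta_{2T_0+1}\rangle|\lesssim\sqrt{Md\ell/T_0}$$

per round.

In the remaining cases, $S=\mathcal K$ and $h\asymp T_0/K$.

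**Case 2: $\Gamma^+=Kd$.** Lemma 3 gives $R_S\lesssim T\sqrt{Kd/T_0}$. This uses only parts (b) and (d) of Lemma 2, which need neither Phase 1 nor a finite type space. Replacing sums over types by integrals therefore also proves the second statement of the theorem.

**Case 3: $\Gamma^+=MK\log^42K$.** All features before $t_*$ are $\mathcal G$-measurable. By Lemmas 7 and 2(c), we may take $\varepsilon=C\log(2K)\sqrt{M/h}$ in Lemma 3.

Projecting onto the span of the features changes no reward, prediction or feature norm. Lemma 3 therefore also holds with $d$ replaced by $MK$. Bound the first $\lceil2\log_2K\rceil$ terms of its sum by $\varepsilon$. The remaining terms sum to $O(\sqrt{M/h})$. Thus

$$R_S\lesssim T\log^2(2K)\sqrt{MK/T_0}.\qquad\blacksquare$$

### B.4 Proof of Theorem 3

We may assume $\min\{d,K\}/\beta_{\min}\le T$, since otherwise the claim follows from $R_T\le LT$. Then $M\le T$ and $\alpha^2\lesssim\ell+\log T$. For a large constant $C$, set

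$$\gamma_0=\Big(\frac{\Delta_{\min}}{7\alpha}\Big)^2,\qquad n_0=\Big\lceil\frac{C\min\{d,K\}}{\beta_{\min}\gamma_0}\Big\rceil .$$

Since $\Delta_{\min}\le L$, we have $1/\gamma_0\gtrsim\log T$. It suffices to prove $R_T\lesssim n_0$.

Run the Phase 1 rules indefinitely, without the test. We claim that $w_{2n_0+1}^2\le\gamma_0$ with probability at least $1-1/T$. Note that $w_t$ is nonincreasing.

**Suppose $d\le K$.** Let $n$ count the matched even rounds with $w_t^2\in(\gamma,2\gamma]$. Lemma 5, started at the first of them, gives

$$n\gamma\le\Lambda d\log(1+2n\gamma/d)\le\Lambda\sqrt{2dn\gamma}.$$

Hence $n\le2\Lambda^2d/\gamma$. Summing over $\gamma=2^i\gamma_0$ for $i\ge0$, at most $4\Lambda^2d/\gamma_0$ matched even rounds have $w_t^2>\gamma_0$.

Each even round is matched with conditional probability at least $\beta_{\min}$. By a Chernoff bound, the first $n_0$ even rounds contain more than $4\Lambda^2d/\gamma_0$ matches with probability at least $1-1/T$. The claim follows.

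**Suppose $K<d$.** If $a$ is posted in an even round with $w_t^2>\gamma_0$, then $(J_t,a)$ has been observed fewer than $1/\gamma_0$ times. The types arriving at successive even postings of $a$ form an initial segment of an i.i.d. sequence with law $\beta$.

Apply a Chernoff bound and a union bound over the $MK\le T^2$ pairs. With probability at least $1-1/T$, the first $\lfloor n_0/(2K)\rfloor$ terms of each sequence contain every type at least $1/\gamma_0$ times. At most $n_0/2$ even rounds then have $w_t^2>\gamma_0$, which proves the claim.

On the event of Lemma 4, the test passes once $w_t^2\le\gamma_0$, because each estimated margin is at least $\Delta_{\min}-2\alpha w_t>4\alpha w_t$. If $n_0<T_0$, it follows that $R_T\le2Ln_0+2L$. If $n_0\ge T_0$, Theorem 2 gives $R_T\lesssim T_0\le n_0$. ∎

### B.5 Proof of Theorem 4

Lemma 1 applies unchanged. The first two phases cost at most $3T_0\bar\Delta$, so we may assume $T_0<T/3$. The condition on $T$ ensures $T_0\ge\Gamma^+$.

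Consider a round of Phase 3. Given the history and $I_t$, the vector $\theta^*-\hat\theta_t$ is a centered Gaussian with covariance at most $\sigma^2V_t^{-1}$. Write $v_a=\|\phi(I_t,a)\|^2_{V_t^{-1}}$. The chosen action maximizes the posterior mean reward, so the conditional regret is at most

$$\mathbb E\Big[\max_a\langle\phi(I_t,a),\theta^*-\hat\theta_t\rangle\ \Big|\ \text{history},I_t\Big]\le C\min\Big\{\sum_av_a,\ \ell\max_av_a\Big\}^{1/2}.$$

The first term in the minimum comes from summing variances. The second comes from the Gaussian maximal inequality when $\ell=\log2K$, and from Cauchy–Schwarz when $\ell=d$.

Parts (a)–(c) of Lemma 2 concern only the features and remain valid. Use (a), (b) or (c) in Case 1, 2 or 3 of Appendix B.3, respectively. The expected regret per round is then at most $C\sqrt{\Gamma^+/T_0}$. Therefore

$$\mathrm{BR}_T\le3T_0\bar\Delta+CT\sqrt{\Gamma^+/T_0},$$

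and substituting $T_0$ finishes the proof. ∎

## C Technical Lemmas

We use three standard facts. The first two are in Lattimore & Szepesvári (2020, Chapters 14–15), and the third is in Gerchinovitz et al. (2020).

- **Chain rule.** With $\mathcal N(0,\sigma^2)$ noise and a fixed policy, the laws of the history up to a bounded stopping time $\tau$ satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\frac1{2\sigma^2}\mathbb E_\theta\sum_{t\le\tau}\langle x_t,\theta-\theta'\rangle^2$.
- **Bretagnolle–Huber inequality.** For every event $B$, $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **Fano's inequality.** For finitely many triples $(P_z,Q_z,B_z)$, let $\bar p$, $\bar q$ and $\bar\kappa$ be the averages of $P_z(B_z)$, $Q_z(B_z)$ and $\mathrm{KL}(P_z\|Q_z)$. Then $\bar p\log(1/\bar q)\le\bar\kappa+\log2$.

Lemmas 5–7 are versions of the elliptical potential lemma (Abbasi-Yadkori et al., 2011), the least-squares recursion (Lai & Wei, 1982) and the fixed-design confidence bound. Lemmas 5 and 6 apply to any features of norm at most one, each chosen before its own noise.

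**Lemma 5.** *For any rounds $t\le t_1<\dots<t_n$,*

$$\sum_i\|x_{t_i}\|^2_{V_{t_i}^{-1}}\le\Lambda d\log\Big(1+\frac1d\sum_i\|x_{t_i}\|^2_{V_t^{-1}}\Big).$$

*Proof.* Let $U_i=V_t+\sum_{j<i}x_{t_j}x_{t_j}^\top\preceq V_{t_i}$ and $v_i=\|x_{t_i}\|^2_{U_i^{-1}}\le1/\lambda$. Then $v_i\le\Lambda\log(1+v_i)$, and

$$\sum_i\log(1+v_i)=\log\det\big(V_t^{-1/2}U_{n+1}V_t^{-1/2}\big).$$

Bound the determinant by the AM–GM inequality for its eigenvalues. ∎

**Lemma 6.** *Fix rounds $t_0\le t_1$, and let $\theta'$ be square integrable and determined before round $t_0$. With sums over $t_0\le t<t_1$ and $e_t=\langle x_t,\hat\theta_t-\theta^*\rangle$,*

$$\mathbb E\|\hat\theta_{t_1}-\theta'\|^2_{V_{t_1}}+\frac1\Lambda\mathbb E\sum_te_t^2\le\mathbb E\|\hat\theta_{t_0}-\theta'\|^2_{V_{t_0}}+\mathbb E\sum_t\Big(\langle x_t,\theta'-\theta^*\rangle^2+\sigma^2\|x_t\|^2_{V_t^{-1}}\Big).$$

*Proof.* Let $v_t=\|x_t\|^2_{V_t^{-1}}$. Completing the square gives

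$$\|\hat\theta_{t+1}-\theta'\|^2_{V_{t+1}}-\|\hat\theta_t-\theta'\|^2_{V_t}=\big(\eta_t-\langle x_t,\theta'-\theta^*\rangle\big)^2-\frac{(\eta_t-e_t)^2}{1+v_t}.$$

The noise has conditional mean zero and conditional variance at most $\sigma^2$. The conditional mean of the right side is therefore at most $\langle x_t,\theta'-\theta^*\rangle^2+\sigma^2v_t-e_t^2/\Lambda$. Sum over $t$. ∎

**Lemma 7.** *Let $y_1,\dots,y_n$ be $\mathcal G$-measurable, and put*

$$U=\lambda I+\sum_sy_sy_s^\top,\qquad\delta=U^{-1}\Big(\sum_sy_s\eta_s-\lambda\theta^*\Big).$$

*Fix a finite set $\mathcal Y\subset\mathbb R^d$ and $z\ge0$. Given $\mathcal G$, with probability at least $1-e^{-z}$, every $x\in\mathcal Y$ satisfies*

$$|\langle x,\delta\rangle|\le\Big(4\sigma\sqrt{\min\{d,\log2|\mathcal Y|\}+z}+\sqrt\lambda L\Big)\|x\|_{U^{-1}}.$$

*In particular, $\mathbb E[\max_a\langle\phi(m,a),\delta\rangle^2\mid\mathcal G]\lesssim\ell\max_a\|\phi(m,a)\|^2_{U^{-1}}$ for each type $m$.*

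*Proof.* Types and random draws after round $s$ are independent of everything up to and including $\eta_s$. The noise therefore remains conditionally sub-Gaussian when we also condition on $\mathcal G$. Given $\mathcal G$, the vector $\xi=U^{-1/2}\sum_sy_s\eta_s$ is thus $\sigma$-sub-Gaussian in every unit direction.

A two-sided union bound over $\mathcal Y$ gives the bound with $\log2|\mathcal Y|$. A union bound over a $\frac12$-net of the sphere, of size at most $5^d$, gives $\|\xi\|\le4\sigma\sqrt{d+z}$. Use whichever bound is smaller. The bias satisfies $|\langle x,\lambda U^{-1}\theta^*\rangle|\le\sqrt\lambda L\|x\|_{U^{-1}}$. Integrating the tail over $z$ proves the last claim. ∎

The final lemma concerns a single coordinate with true value $-\varepsilon$, observed through features $\sqrt{c_t}$. Its ridge estimate is $-\varepsilon+\delta_t$, with $\delta_t$ as defined in the statement.

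**Lemma 8.** *Let $\varepsilon\in(0,1]$, and let $c_t\in[0,1]$ be determined before $\eta_t$. Put*

$$W_t=\sum_{s<t}c_s,\qquad Y_t=\sum_{s<t}\sqrt{c_s}\,\eta_s,\qquad\delta_t=\frac{Y_t+\lambda\varepsilon}{\lambda+W_t}.$$

*Then $\mathbb E\sum_tc_t(|\delta_t|-\varepsilon/2)_+\lesssim1/\varepsilon$.*

*Proof.* We have

$$\big(|\delta_t|-\varepsilon/2\big)_+\le\Big(\frac{|Y_t|}{\lambda+W_t}-\frac\varepsilon4\Big)_++\varepsilon\,\mathbf 1\{W_t<3\lambda\}.$$

The last term contributes at most $\varepsilon(3\lambda+1)$ in total.

For the first term, consider the rounds with $2^j\le1+W_t<2^{j+1}$. Their weights sum to at most $2^{j+1}$, and they satisfy $\lambda+W_t\ge\lambda_02^j$, where $\lambda_0=\min\{\lambda,1\}$.

Let $Y_j^*=\max\{|Y_t|:W_t\le2^{j+1}\}$. Ville's inequality, applied to the supermartingales $\exp(\pm uY_t-u^2\sigma^2W_t/2)$, gives

$$\Pr(Y_j^*>y)\le2\exp\big(-y^2/(2^{j+2}\sigma^2)\big).$$

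These rounds therefore contribute at most

$$\frac2{\lambda_0}\,\mathbb E\big(Y_j^*-\lambda_0\varepsilon2^{j-2}\big)_+\lesssim2^{j/2}e^{-c\varepsilon^22^j}.$$

The sum over $j\ge0$ is $O(1/\varepsilon)$. ∎
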